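# The Global Iteration Complexity of Hessian-Aware Zeroth-Order Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Hessian-aware zeroth-order methods rely on a matrix $\tilde H(x)$ with $\rho\tilde H(x)\preceq\nabla^2f(x)\preceq(2-\rho)\tilde H(x)$. Ye, Huang, Fang, Li and Zhang showed that, near the minimizer, $O(\rho^{-1}\log(1/\epsilon))$ iterations of about $d$ function values then suffice. We ask what the same assumption is worth from an arbitrary starting point. The answer is $\rho^{-2}\log(1/\epsilon)$ iterations, up to a factor $\log^2(1/\rho)$. The lower bound holds in polynomial dimension, for randomized algorithms that know $\tilde H$ everywhere and receive all derivatives of $f$ at polynomially many points per iteration. If $\tilde H$ is itself the Hessian of a function, the answer drops to $\rho^{-1}\log(1/\epsilon)$, up to one logarithm. Thus constant preconditioners, Hessian fields and general approximate Hessians have three different exponents: $1/2$, $1$ and $2$.

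## 1 Introduction

Our subject is the problem
$$\min_{x\in\mathbb R^d}f(x),$$
where $f$ is $L$-smooth, $\tau$-strongly convex, and accessible through its values. Ye et al. (2018) proposed to guide the search with an approximate Hessian satisfying
$$\rho\,\tilde H(x)\preceq\nabla^2f(x)\preceq(2-\rho)\,\tilde H(x),\qquad 0<\rho\le1.\tag{1.1}$$
Their algorithm `ZO-HessAware` draws $b\le d+2$ directions per iteration from $N(0,\tilde H^{-1})$. Close to the minimizer, its iteration count is
$$N(\epsilon)=O\left(\frac d{b\rho}\log\frac1\epsilon\right).\tag{1.2}$$
Here the quality of the approximation has replaced the condition number. Their global bound loses this feature. It is of order $\frac{dL^2}{b\zeta\tau}\log\frac1\epsilon$, where $\zeta I\preceq\tilde H$, and does not involve $\rho$.

This leaves a natural question. *Suppose that (1.1) holds everywhere and that $\tilde H$ can be evaluated anywhere for free. Does $\rho$ alone control the global iteration count, and is that count (1.2)?*

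The first answer is yes and the second is no. For any polynomial batch size $b\ge d+1$, small $\epsilon\le\rho$ and large enough $d$, the optimal count satisfies
$$\frac{c}{\rho^2\log^2(1/\rho)}\log\frac1\epsilon\;\le\;N(\epsilon)\;\le\;\frac C{\rho^2}\log\frac1\epsilon .$$
The extra factor $1/\rho$ appears because an approximation to a Hessian need not be the Hessian of anything. The following table gives the resulting picture.

| Approximate Hessian | Iterations per unit of $\log(1/\epsilon)$ | Source |
|---|---|---|
| constant matrix | $\Theta(\rho^{-1/2})$ | classical, for a gradient oracle |
| Hessian of a known function | $\tilde\Theta(\rho^{-1})$ | Theorems 1 and 3 |
| arbitrary known field | $\tilde\Theta(\rho^{-2})$ | Theorems 1 and 2 |

### 1.1 Main Contribution

(i) Our main result is the lower bound $\Omega\big(\rho^{-2}\log^{-2}(1/\rho)\log(1/\epsilon)\big)$. It shows that no sampling distribution, step size rule or momentum scheme makes (1.2) global.

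(ii) We match it, up to the logarithms in $1/\rho$, by a short reduction to relative smoothness. The constants $L$ and $\tau$ affect only the finite-difference step.

(iii) The same construction rules out acceleration under relative smoothness and relative strong convexity. This holds for a fully known reference function, and for randomized, parallel and higher-order algorithms.

### 1.2 Related Work

Nesterov and Spokoiny (2017) analyzed Gaussian search directions, and Yue et al. (2023) refined their bounds using the Hessian spectrum. Global analyses of inexact Newton methods add a hypothesis on how the Hessian varies, such as stability (Karimireddy et al., 2018) or gradient-normalized smoothness (Semenov et al., 2025). If the Hessian is visible only at query points, even exact Hessians leave a polynomial dependence on the conditioning (Arjevani et al., 2019). This is why we make $\tilde H$ available everywhere.

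When $\tilde H=\nabla^2h$, condition (1.1) is relative smoothness together with relative strong convexity (Bauschke et al., 2017; Lu et al., 2018). The rate $\rho^{-1}\log(1/\epsilon)$ for this case is due to Lu et al., and our upper bound uses their argument.

The closest lower bound is that of Dragomir et al. (2022). They showed that the rate $1/T$ is optimal for relatively smooth convex problems when $h$ is also accessed through an oracle. A preprint of Aguirre and Ostrovskii (2026), which we cite from memory and do not use in any proof, obtains $\Omega(1/T)$ for the known entropy kernel. Our curvature profile $1/|s|$ is suggested by that example. Both results correspond to exponent one. We know of no earlier lower bound under (1.1) with a larger exponent.

We also use several standard devices: a maximum with decreasing offsets (Nemirovski, 1994), its local smoothing (Guzmán and Nemirovski, 2015), hidden zero-chains (Carmon et al., 2020), and a wall that masks distant queries (Bubeck et al., 2019). The new ingredient is a chain, hidden in a tree, whose curvature at each node can be predicted from that node and its ancestors.

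**Organization.** Section 2 fixes the model. Section 3 gives the upper bound. Section 4 builds the hard instance and states the lower bounds. Section 5 concludes. The appendices contain the proofs, in the order of the statements.

## 2 Notation and Preliminaries

### 2.1 Notation

The letter $C$ denotes absolute constants, and $t_+=\max(t,0)$. The Bregman divergence of $F$ is
$$D_F(y,x)=F(y)-F(x)-\langle\nabla F(x),y-x\rangle .$$
For $F$ with a Lipschitz gradient, $P\preceq\nabla^2F(x)\preceq Q$ means that, for every $v$,
$$\tfrac{t^2}2v^\top Pv-o(t^2)\le D_F(x+tv,x)\le\tfrac{t^2}2v^\top Qv+o(t^2).$$
This relation is preserved by sums and affine substitutions. It has its usual meaning wherever the Hessian exists, hence almost everywhere.

### 2.2 Oracle Model

A *field* $\tilde H$ assigns a positive definite matrix to each $x\in\mathbb R^d$. It is a *Hessian field* if $\tilde H=\nabla^2h$ for some $h$. A $C^2$ function is *admissible* if it satisfies (1.1) at every point.

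An algorithm receives the whole field, the numbers $\rho,L,\tau$, a starting point $x_0$, and a bound
$$\Delta\ge\langle\nabla f(x_0),x_0-x^\star\rangle .$$
In one *iteration* it evaluates $f$ at up to $b$ points, chosen from earlier answers and its own randomness. Other computation is free. A point $x$ is *$\epsilon$-accurate* if $f(x)-f(x^\star)\le\epsilon\Delta$.

The inner product above lies between the initial gap $f(x_0)-f(x^\star)$ and $2\sqrt{L/\tau}$ times that gap. Normalizing by the gap would therefore change only the argument of the logarithm.

## 3 A Globally Convergent Hessian-Aware Method

### 3.1 Properties of the Reference Function

The set of admissible functions depends only on $\tilde H$ and $\rho$, and it is nonempty because it contains $f$. An algorithm can therefore select a member before making any query.

**Lemma 1.** *Let $f$ and $f_0$ be admissible. Put $h=2f_0/\rho$ and $\sigma=\rho^2/4$. Then*
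$$\sigma\nabla^2h\preceq\nabla^2f\preceq\nabla^2h.\tag{3.1}$$
*For a Hessian field, (3.1) also holds with $\nabla^2h=2\tilde H$ and $\sigma=\rho/2$.*

**Algorithm 1.** Select $h$ as in Lemma 1. For $t=0,1,\dots$, compute
$$g_\mu(x_t)=\sum_{i=1}^d\frac{f(x_t+\mu e_i)-f(x_t)}\mu\,e_i,\qquad x_{t+1}=\operatorname*{argmin}_x\ \langle g_\mu(x_t),x\rangle+D_h(x,x_t).$$

### 3.2 Global Convergence

**Theorem 1.** *For every starting point and every $T\ge1$, Algorithm 1 satisfies*
$$f(x_T)-f(x^\star)\le\frac2\sigma(1-\sigma)^T\Delta+\frac{\mu^2L^2d}{2\sigma\tau}.$$

Taking $\mu^2\le\epsilon\Delta\sigma\tau/(L^2d)$ gives
$$N(\epsilon)=O\left(\left\lceil\frac{d+1}b\right\rceil\frac1{\rho^2}\log\frac2{\rho\epsilon}\right).$$
For a Hessian field, $\rho^{-2}$ improves to $\rho^{-1}$.

**Remark 1.** This is an oracle bound. Selecting $f_0$ costs no queries, but we do not claim that it can be done efficiently.

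Lemma 1 pays the factor $1/\rho$ twice, once for $f$ and once for $f_0$. We now show that no algorithm avoids the second payment.

## 4 A Hard Approximate Hessian

The hard function hides a path in a tree, with one coordinate $x_u$ for each node $u$. Minimizing it requires raising all coordinates on the path. Each iteration reveals only a few more of its nodes.

Curvature plays two roles. High curvature at the next node keeps the later nodes hidden. On the other hand, the lower inequality in (1.1) charges a cost for raising each coordinate, and this cost limits the length of the path.

We separate the two roles by a weight $q_u(x)\in[1/n,1]$, where $n\approx1/\rho$. Up to logarithms and a common profile, the curvature along $x_u$ is as follows.

| | $q_u(x)\approx1$ | $q_u(x)\approx1/n$ |
|---|---|---|
| $u$ on the path | between $1/n$ and $1$ | between $1/n^2$ and $1/n$ |
| $u$ off the path | $1/n$ | $1/n$ |

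Each column spans a factor of only $n$. The weight $q_u$ depends only on $u$ and its ancestors, so the field knows the column without knowing the path. Raising the whole path together costs about $1/n^2$ per node, so the path can have length $n^2$.

### 4.1 A Chain with Predictable Curvature

Fix $n\ge2$ and $J\in\{n,n^2\}$. Put $\delta=1/(150J)$ and $\theta=\delta^2$. Define
$$w(s)=\sqrt{\delta^2+(|s|-\delta)_+^2},\qquad\Lambda=\int_0^2\frac{ds}{w(s)},\qquad\phi''(s)=\frac{\mathbf 1\{\theta<|s|<2\}}{\Lambda\,w(s)},$$
with $\phi(0)=\phi'(0)=0$. Then $1\le\Lambda\le C\log n$. Both $w$ and $\phi$ are even, convex and 1-Lipschitz, and
$$\frac{|s|}{\sqrt2}\le w(s)\le\max(\delta,|s|),\qquad w''\le\frac1w,\qquad0\le\phi(s)\le|s|.\tag{4.1}$$

Let $s=(s_0,\dots,s_J)$, and call its indices *levels*. We say that $s$ is *regular* if no $|s_j|$ equals $\theta$, $\delta$ or $2$. Let $\xi_0,\dots,\xi_J$ be independent and uniform on $[0,1]$. For $1\le j\le J$ and $c\in\{0,1,15\}$, set
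$$Y_j^c=-20s_j+\phi(s_j)+(c+\xi_j)w(s_j)-\frac jJ,$$
$$X_j=(15+\xi_j)w(s_j)+\frac jJ,\qquad X_0=(100+\xi_0)w(s_0).$$

A *contest* on consecutive levels $a,\dots,j$ gives its *anchor* $a$ the score $Z_a=-X_a$. Every other level $i$ has a score $Z_i=Y_i^{c_i}$. The value of the contest is
$$\Gamma(s)=\mathbb E\Big[\max_{a\le i\le j}Z_i-Z_a\Big]\ge0.$$
For $i>a$, let $p_i$ be the probability that $Z_i$ is the largest score. Let $\pi_i$ be the probability that no other score exceeds the largest possible value of $Z_i$. For the anchor, put $p_a=0$ and $\pi_a=\mathbf 1\{|s_a|\ge\delta\}$.

**Lemma 2.** *The function $\Gamma$ is convex with a Lipschitz gradient. At regular points,*
$$\operatorname{diag}\big(p_i\phi''(s_i)\big)\preceq\nabla^2\Gamma(s)\preceq C\operatorname{diag}\big(\pi_i/w(s_i)\big).$$
*If $a<i\le j$ and $|s_{i-1}|,|s_i|\le\delta$, then $Z_i<Z_{i-1}$ for all values of the noise, and so $\pi_i=0$.*

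We combine two kinds of contests.

- For $1\le r\le n$, the *long contest* $\Gamma^r$ uses levels $0,\dots,J$. It has $c_i=15$ if $i\equiv r\pmod n$, and $c_i=0$ otherwise.
- For $1\le a<j\le J$ with $j-a<n$, the *short contest* $\Gamma_{a,j}$ uses levels $a,\dots,j$. It has $c_j=1$, and $c_i=0$ for $a<i<j$.

The long contests block progress, and the short ones supply the curvature required by the lower inequality in (1.1). Define
$$G=\frac1n\sum_r\Gamma^r+\frac1{n^2}\sum_{a,j}\Gamma_{a,j}.$$

Call level $j$ *inner* if $n<j<J$. For such $j$, let $t_j$ be the value of $Y_j^0$ at $\xi_j=1$, and put
$$\pi_{a,j}=\mathbb P\big(\max(-X_a,Y^0_{a+1},\dots,Y^0_{j-1})\le t_j\big),\qquad q_j=\frac1n\Big(1+\sum_{j-n<a<j}\pi_{a,j}\Big).$$
For all other levels, including $0$, put $q_j=1$. Then $1/n\le q_j\le1$, and **$q_j$ depends only on $s_1,\dots,s_j$**.

Call level $j$ *dormant* if $|s_j|<\delta$ and either $j=0$ or $|s_{j-1}|\le\delta$.

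**Lemma 3.** *At regular points,*
$$\operatorname{diag}\Big(\mathbf 1\{j\text{ inner}\}\frac{nq_j-1}{n^2}\phi''(s_j)\Big)\preceq\nabla^2G(s)\preceq C\operatorname{diag}\Big(\mathbf 1\{j\text{ not dormant}\}\frac{q_j}{w(s_j)}\Big).$$

### 4.2 Hiding the Chain in a Tree

We join $K$ copies of the chain, called *stages*, with geometrically decreasing weights. Fix a branching number $m\ge2$ and set
$$\beta=10^{-3},\quad\alpha=\frac1{50n},\quad R=\frac{80\sqrt K}\delta,\quad M=\frac{128R^2}{\theta^2},\quad\lambda=\frac\theta{mMR},\quad\nu=\frac{\lambda^2\delta^2}{128R^2}.$$

The *nodes* are the words of length $1,\dots,KJ$ over $m$ letters. A node $u$ of length $(k-1)J+j$, with $1\le j\le J$, has stage $k$, level $j$ and weight $\beta_u=\beta^{k-1}$. Its parent is $u^-$.

Split $x\in\mathbb R^d$ into blocks $x^1,\dots,x^K$, each of dimension at least $10\nu^{-2}KJ\log m$. Give each node of stage $k$ a unit vector $v_u$ in block $k$, so that
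$$|\langle v_u,v_{u'}\rangle|\le\nu\qquad(u\ne u').$$
Normalized random sign vectors achieve this with positive probability, by Hoeffding's inequality and a union bound. The dimension required is at most $(mKJ)^C$.

Write $x_u=\langle v_u,x\rangle$. For the empty word, put $x_\emptyset=1$ and $v_\emptyset=0$.

**Lemma 4.** *If $\|x\|\le4R$ and $t\ge\lambda\delta/2$, then at most $32R^2/t^2$ nodes have $|x_u|\ge t$. In particular, at most $M$ nodes have $|x_u|\ge\theta/2$.*

Let $\psi(0)=\psi'(0)=0$ and $\psi''(t)=\delta^{-1}\mathbf 1\{\lambda\delta<|t|<2\theta\}$. The public part of the instance is
$$B(x)=\frac\delta2\sum_k\beta^{k-1}\|x^k\|^2+\sum_u\beta_u\Big[(|x_u|-2)_+^2+\psi(x_u+\lambda x_{u^-})+\psi(x_u-\lambda x_{u^-})\Big],$$
$$F_0(x)=B(x)+\alpha\sum_u\beta_u\phi(x_u).$$
The function $B$ provides curvature in the ranges where $\phi''$ vanishes.

A word $\omega$ of length $KJ$ specifies the hidden path. Let $u_i$ be its prefix of length $i$, let $z_i=x_{u_i}$, and let $s^k=(z_{(k-1)J},\dots,z_{kJ})$. Define
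$$F_\omega(x)=F_0(x)+\sum_{k=1}^K\beta^{k-1}\Big[G(s^k)-\Big(\alpha-\frac\alpha n\Big)\sum_{j\text{ inner}}\phi(s^k_j)\Big].\tag{4.2}$$
The subtraction lowers the coefficient of $\phi$ from $\alpha$ to $\alpha/n$ on inner path nodes. Thus $F_\omega$ is a sum of nonnegative convex terms.

For any node $u$ of level $j$, let $q_u(x)$ be $q_j$ evaluated at the coordinates of $u$ and its ancestors in the same stage. Set
$$S(x)=\sum_u\beta_u\,q_u(x)\,\phi''(x_u)\,v_uv_u^\top,\qquad A(x)=\nabla^2B(x)+\alpha S(x).$$
Neither matrix depends on $\omega$. If $J=n$, there are no inner levels and $A=\nabla^2F_0$.

**Lemma 5.** *For every $\omega$ and almost every $x$ with $\|x\|\le3R$,*
$$A(x)\preceq\nabla^2F_\omega(x)\preceq Cn\Lambda\,A(x).$$

Call stage $k$ *bad* at $x$ if $|z_{kJ}|<1/20$ or $\|x^k\|>40/\delta$. For $i\ge1$, define $F_\omega^{[i]}$ by replacing $z_l$ with $0$, for all $l>i$, inside the brackets of (4.2). This function depends only on the first $i$ letters of $\omega$.

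**Lemma 6.**

*(a) If some stage is bad at $x$, then $F_\omega(x)-\min F_\omega\ge\beta^{K-1}/2$.*

*(b) The minimizer of $F_\omega$ has $\|x^\star\|\le R/2$. Also, $\nabla F_\omega(0)=-20v_{u_1}$ and $\langle\nabla F_\omega(0),-x^\star\rangle\le250$.*

*(c) If $|z_l|<\theta$ for all $l\ge i$, then $F_\omega(x)=F_\omega^{[i]}(x)$.*

### 4.3 Iteration Complexity Analysis

Masking distant points and mollifying produces an instance that satisfies the assumptions on all of $\mathbb R^d$.

**Lemma 7.** *There are a $C^\infty$ field $\tilde H$, independent of $\omega$, and $C^\infty$ functions $f_\omega$ and $f_\omega^{[i]}$ with the following properties.*

*(a) We have $(Cn\Lambda)^{-1}\tilde H\preceq\nabla^2f_\omega\preceq\tilde H$ everywhere. Each $f_\omega$ has a Lipschitz Hessian, and we can take $\tau=\delta\beta^{K-1}$ and $L\le(mKJ)^C$. If $J=n$, then $\tilde H$ is a Hessian field.*

*(b) The bound $\Delta=300$ is valid at $x_0=0$. If $|z_{KJ}|<1/20$ or $\|x\|\ge R$, then $f_\omega(x)-\min f_\omega\ge\beta^{K-1}/4$.*

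*(c) The function $f_\omega^{[i]}$ depends only on the first $i$ letters of $\omega$. It equals $f_\omega$ near $x$ if $\|x\|>4R$, or if $|z_l|<\theta/2$ for all $l\ge i$.*

The choice $J=n^2$ gives the main result.

**Theorem 2.** *For each $p\ge1$ there is $c>0$ with the following property. Let $\rho,\epsilon\in(0,c]$, $d\ge(\rho^{-1}\log(1/\epsilon))^C$ and $b\le d^p$. There are a $C^\infty$ field and a finite family of admissible $C^\infty$ functions, with common $x_0,\Delta,L,\tau$ and with $L/\tau\le d^C/\epsilon$, such that every randomized algorithm using at most*
$$\frac{c}{\rho^2\log^2(1/\rho)}\log\frac1\epsilon$$
*iterations fails to be $\epsilon$-accurate, with probability at least $3/4$, on a uniformly random member of the family. This remains true if each query returns all derivatives of $f$.*

The choice $J=n$ gives the middle row of the table in Section 1.

**Theorem 3.** *Theorem 2 holds with a Hessian field if the number of iterations is replaced by*
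$$\frac c{\rho\log(1/\rho)}\log\frac1\epsilon .$$

**Remark 2.** For $\epsilon=\rho$, both $d$ and $L/\tau$ can be polynomial in $1/\rho$. Theorem 2 therefore also excludes a global version of (1.2) that loses polylogarithmic factors in $d$, $L/\tau$ and $1/\epsilon$.

## 5 Conclusion

A $\rho$-approximate Hessian that is known everywhere removes the condition number from the global iteration count. The resulting dependence on $\rho$ is quadratic, although it is at most linear near the minimizer. The linear dependence holds globally when the approximations are the Hessians of a single function.

Two matters remain open. Our bounds differ by a factor $\log^2(1/\rho)$. Also, for batches much smaller than $d$, we have not shown that the factor $d/b$ in the upper bound is necessary.

## Appendix A. Proof of Section 3

### A.1 Proof of Lemma 1

Applying (1.1) to $f$ and to $f_0$ gives
$$\nabla^2f\preceq2\tilde H\preceq\frac2\rho\nabla^2f_0\preceq\frac4\rho\tilde H\preceq\frac4{\rho^2}\nabla^2f .$$
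The claim for Hessian fields follows directly from (1.1). ∎

### A.2 Proof of Theorem 1

By (3.1), $h$ is strongly convex and $\sigma D_h\le D_f\le D_h$. Put $E_t=D_h(x^\star,x_t)$ and $r_t=g_\mu(x_t)-\nabla f(x_t)$. Smoothness gives $\|r_t\|^2\le\mu^2L^2d/4$.

The update satisfies $g_\mu(x_t)=\nabla h(x_t)-\nabla h(x_{t+1})$, so
$$\langle g_\mu(x_t),x_{t+1}-x^\star\rangle=E_t-E_{t+1}-D_h(x_{t+1},x_t).$$
Consequently,
$$\begin{aligned}f(x_{t+1})-f(x^\star)&=\langle\nabla f(x_t),x_{t+1}-x^\star\rangle+D_f(x_{t+1},x_t)-D_f(x^\star,x_t)\\&\le(1-\sigma)E_t-E_{t+1}+\|r_t\|\,\|x_{t+1}-x^\star\|.\end{aligned}$$
By strong convexity, the last term is at most $\|r_t\|^2/\tau+\frac12(f(x_{t+1})-f(x^\star))$. Hence
$$\tfrac12\big(f(x_{t+1})-f(x^\star)\big)+E_{t+1}\le(1-\sigma)E_t+\frac{\mu^2L^2d}{4\tau}.$$
Iterate this inequality and use $E_0\le D_f(x^\star,x_0)/\sigma\le\Delta/\sigma$. ∎

## Appendix B. Proof of Section 4.1

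### B.1 Proof of Lemma 2

We have $\Gamma=\mathbb E\max(0,X_a+Z_{a+1},\dots,X_a+Z_j)$, which is convex.

Fix $s$ and a direction $v$. Let $\eta_i=Z_i(s+tv)-Z_i(s)$. Then $|\eta_i|\le\bar\eta_i$, where $\bar\eta_i=101|tv_i|$. If $|s_a|<\delta$ and $t$ is small, we may take $\bar\eta_a=0$, because $w$ is constant near $s_a$.

Let $I$ be the index of the largest score at $s$, which is almost surely unique. Put $V_i=\max_{l\ne i}Z_l$. Then
$$\Gamma(s+tv)-\Gamma(s)=\mathbb E[\eta_I-\eta_a]+\mathbb E\,\mathcal R,\qquad\mathcal R=\max_i(Z_i+\eta_i)-Z_I-\eta_I\ge0 .$$

*The remainder.* Suppose that the maximum in $\mathcal R$ is attained at $i\ne I$. Then $\mathcal R=\eta_i-\eta_I-(Z_I-Z_i)$, and $Z_I-Z_i=|Z_i-V_i|\ge|Z_I-V_I|$. In all cases, therefore,
$$\mathcal R\le\frac12\sum_i\big(2\bar\eta_i-|Z_i-V_i|\big)_+ .$$
The score $Z_i$ is independent of $V_i$ and uniform on an interval of length $w(s_i)$. Write $\hat Z_i$ for the right endpoint of that interval. Integrating over $Z_i$ gives
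$$\mathbb E\,\mathcal R\le\sum_i\frac{2\bar\eta_i^2}{w(s_i)}\,\mathbb P\big(V_i\le\hat Z_i+2\bar\eta_i\big)\le Ct^2\sum_i\frac{\pi_iv_i^2}{w(s_i)}+o(t^2).$$

*The main term.* At a regular point, $\mathbb E[\eta_I-\eta_a]$ equals a term linear in $t$, plus
$$\frac{t^2}2\Big(\sum_{i>a}v_i^2\,\mathbb E[\mathbf 1\{I=i\}Z_i'']+v_a^2\,\mathbb E[\mathbf 1\{I\ne a\}X_a'']\Big)+o(t^2).$$
By (4.1), $\phi''(s_i)\le Z_i''\le17/w(s_i)$ and $0\le X_a''\le101\pi_a/w(s_a)$. Since $p_i\le\pi_i$, both Hessian bounds follow.

At an arbitrary point, the same estimates, with $w\ge\delta$, give a linear upper approximation with error at most $Ct^2\|v\|^2/\delta$. A convex function with this property has a Lipschitz gradient.

*The last claim.* If $|s_{i-1}|,|s_i|\le\delta$, then $1/J=150\delta$ gives
$$Z_i\le37\delta-\frac iJ<49\delta-\frac iJ=-101\delta-\frac{i-1}J\le Z_{i-1}.\qquad∎$$

### B.2 Proof of Lemma 3

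*Lower bound.* Let $j$ be inner. In $\Gamma_{a,j}$, the last score satisfies $Y_j^1>t_j$ almost surely. Hence $p_j\ge\pi_{a,j}$. Summing Lemma 2 over $a$ gives the coefficient $n^{-2}\sum_a\pi_{a,j}=(nq_j-1)/n^2$.

*Upper bound.* We bound the weighted sum of $\pi_j$ over all contests containing level $j$. If $j$ is dormant, every $\pi_j$ is zero by Lemma 2. If $j$ is not inner, the sum is at most $2=2q_j$, since at most $n^2$ short contests contain $j$. Now let $j$ be inner.

By (4.1),
$$Y_a^{15}+X_a\ge-20|s_a|+30w(s_a)\ge0 .$$
In a long contest with $r\not\equiv j$, there is a unique $a\equiv r$ with $j-n<a<j$. Levels $a+1,\dots,j$ have $c_i=0$, and $Y_a^{15}\ge-X_a$. Thus $\pi_j\le\pi_{a,j}$. Different residues give different $a$. Using $\pi_j\le1$ for $r\equiv j$, the long contests contribute at most
$$\frac1n\Big(1+\sum_a\pi_{a,j}\Big)=q_j .$$

Level $j$ is an endpoint of at most $2n$ short contests. For each $a$, it lies strictly inside at most $n$ short contests with anchor $a$, and there $\pi_j\le\pi_{a,j}$. The short contests therefore contribute at most
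$$\frac1{n^2}\Big(2n+n\sum_a\pi_{a,j}\Big)\le2q_j.\qquad∎$$

## Appendix C. Proof of Section 4.2

### C.1 Proof of Lemma 4

Suppose that $r$ nodes have $|x_u|\ge t$. Add their vectors with the signs of $x_u$, and take the inner product with $x$. This gives $rt\le4R\sqrt{r+r^2\nu}$. Since $16R^2\nu\le t^2/2$, we obtain $r\le32R^2/t^2$. ∎

### C.2 Proof of Lemma 5

*Lower bound.* We compare the coefficients of $\beta_u\phi''(x_u)v_uv_u^\top$. If $u$ is off the path or is not inner, $F_\omega$ supplies at least $\alpha\ge\alpha q_u$. If $u$ is an inner path node, Lemma 3 and $\alpha\le1/n$ show that it supplies at least
$$\frac\alpha n+\frac{nq_u-1}{n^2}\ge\alpha q_u .$$
Adding $\nabla^2B$ gives $\nabla^2F_\omega\succeq A$.

*Upper bound.* Since $q_u\ge1/n$, the terms other than $G$ have Hessian at most $nA$. Abbreviate $v_i=v_{u_i}$ and $\beta_i=\beta_{u_i}$. By Lemma 3, the terms $G(s^k)$ together contribute at most
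$$C\sum_i\frac{\beta_i\,q_{u_i}}{w(z_i)}\,v_iv_i^\top,$$
where indices with $|z_i|<\theta$ and $|z_{i-1}|\le\delta$ are omitted. The last node of a stage also serves as level $0$ of the next. This is covered, because it has $q_u=1$ and the next stage has a smaller weight. We split the sum into three parts.

*Indices with $\theta<|z_i|<2$.* Here $1/w=\Lambda\phi''$, so these terms sum to at most $\Lambda S\preceq50n\Lambda A$.

*Indices with $|z_i|>2$.* Here $1/w\le1$. These terms are dominated by the Hessians of the terms $\beta_u(|x_u|-2)_+^2$ in $B$.

*Indices with $|z_i|<\theta$ and $|z_{i-1}|>\delta$.* Here $w(z_i)=\delta$. Since $|z_{i-1}|\le3R$ and $3R\lambda<\theta$, one choice of sign gives
$$|z_i\pm\lambda z_{i-1}|=|z_i|+\lambda|z_{i-1}|\in(\lambda\delta,2\theta).$$
For that sign, put $y_i=v_i\pm\lambda v_{i-1}$. Then $\nabla^2B$ contains the summand $\beta_i\delta^{-1}y_iy_i^\top$, and
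$$v_iv_i^\top\preceq2y_iy_i^\top+2\lambda^2v_{i-1}v_{i-1}^\top .$$
In block $k$, the terms involving $\lambda^2$ add up to at most $2J\lambda^2\delta^{-1}\beta^{k-1}I\preceq\delta\beta^{k-1}I$. The quadratic part of $B$ covers them. So this third part is at most $2\nabla^2B$. ∎

### C.3 Proof of Lemma 6

Write $F_\omega=\sum_k\beta^{k-1}\big(G(s^k)+U_k\big)$, where $U_k$ collects the remaining terms of stage $k$. The function $U_k$ depends only on $x^{k-1}$ and $x^k$, and $U_k\ge\frac\delta2\|x^k\|^2$.

**A comparison point.** Let $\bar x^k$ be the vector in the span of the $J$ path vectors of stage $k$ whose path coordinates all equal $1$. Since $J\nu\le1/2$, the Gram system is diagonally dominant and its solution has entries of modulus at most $2$. Hence $\|\bar x^k\|^2\le2J$, and every off-path coordinate of $\bar x^k$ has modulus at most $2J\nu\le\lambda\delta/2$.

We claim that
$$U_k\le\tfrac14\qquad\text{if }x^k=\bar x^k\text{ and }\|x^{k-1}\|\le R,\tag{C.1}$$
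where the second condition is void for $k=1$. Since $\psi(t)\le2\delta|t|$, the two $\psi$ terms of a node sum to at most $4\delta(|x_u|+\lambda|x_{u^-}|)$. The contributions to $U_k$ are as follows.

- The quadratic term is at most $\delta J=1/150$, and the terms $(|x_u|-2)_+^2$ vanish.
- The $\phi$ terms vanish off the path. On the path they sum to at most $\alpha(n+1)+\alpha J/n\le1/20$.
- The $\psi$ terms on the path sum to at most $8\delta J=8/150$.
- Off the path, the $\psi$ terms vanish unless $|x_{u^-}|\ge\delta/2$. By Lemma 4 applied to the two blocks, there are at most $2M$ such parents, including the empty word. Their children contribute at most $2Mm\cdot8\delta\lambda R=16\delta\theta$.

These bounds prove (C.1).

When $s_1=\dots=s_J=1$, every short contest vanishes, because $X_a+Y_i^c\le16-20+1+2<0$ for $i>a$ and $c\le1$. Also, $Y_i^c\le-3$ for all three values of $c$. Therefore
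$$G(s_0,1,\dots,1)\le\mathbb E(X_0-3)_+ .\tag{C.2}$$

**Part (a).** Let $k$ be the first bad stage. Then $|s_0^k|\ge1/20$, where $s_0^1=1$, so $X_0\ge100/(20\sqrt2)>3$ in this stage. Keeping only level $J$ in each long contest gives
$$G(s^k)+U_k\ge\mathbb EX_0-20|z_{kJ}|-1+\frac\delta2\|x^k\|^2\ge\mathbb EX_0-2 .$$
The last step is immediate if $|z_{kJ}|<1/20$. If $\|x^k\|>40/\delta$, it follows from $|z_{kJ}|\le\|x^k\|$.

Now replace $x^k,\dots,x^K$ by $\bar x^k,\dots,\bar x^K$. Earlier stages do not change. By (C.1) and (C.2), stage $k$ now has value at most $\mathbb EX_0-3+\frac14$. Each later stage was nonnegative and now has value at most $99$. The total decrease is at least
$$\beta^{k-1}\Big(\frac34-\frac{99\beta}{1-\beta}\Big)\ge\frac{\beta^{K-1}}2 .$$

**Part (b).** By (a), no stage is bad at $x^\star$. Thus $\|x^\star\|\le40\sqrt K/\delta=R/2$.

Near $x=0$, Lemma 2 shows that all contests vanish except the long contests of the first stage. In those, level $1$ always has the largest score. Since $F_0$ is even, $\nabla F_\omega(0)=-20v_{u_1}$.

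Also, $F_\omega(0)\le101+4\delta\lambda m\le102$. Hence $(|z_1|-2)_+^2\le102$ at $x^\star$, and $\langle\nabla F_\omega(0),-x^\star\rangle=20z_1\le250$.

**Part (c).** Let $l>i$. Both before and after the replacement, $\phi(z_l)=0$ and $w(z_l)=\delta$. So neither the subtracted terms nor the anchor scores change. If $u_l$ occurs in a contest and is not its anchor, then its predecessor occurs too, and $|z_{l-1}|,|z_l|\le\delta$. By Lemma 2, its score is never the maximum, either before or after the replacement. ∎

## Appendix D. Proof of Section 4.3

### D.1 Proof of Lemma 7

In this proof, "polynomial" means at most $(mKJ)^C$.

**Size bounds.** A node contributes to $\nabla^2F_0(x)$ only if $|x_u|\ge\lambda\delta/2$ or $|x_{u^-}|\ge\delta/2$. For $\|x\|\le3R$, Lemma 4 bounds the number of such nodes by a polynomial. Each contributes at most $C/\delta$ in norm.

Since $A\preceq\nabla^2F_0$, Lemma 5 gives a polynomial bound for $\nabla^2F_\omega$ on the same ball. Integrating from the origin bounds the values and gradients of $F_0$ and $F_\omega$ there as well.

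**The wall.** Take a smooth radial cutoff $\chi$ with values in $[0,1]$ and with first two derivatives bounded by $C$. Let it equal $1$ for $\|x\|\le2R$ and $0$ for $\|x\|\ge3R$. Put $W(x)=(\|x\|-R)_+^2$. This function is convex, and $\nabla^2W\succeq I$ for $\|x\|\ge2R$.

For $F\in\{F_0,F_\omega\}$, let
$$E_F=\nabla\chi\nabla F^\top+\nabla F\nabla\chi^\top+F\nabla^2\chi=\nabla^2(\chi F)-\chi\nabla^2F .$$
This matrix is supported on $2R\le\|x\|\le3R$. So there is a polynomial $\Omega\ge1$, independent of $\omega$, with $\pm E_F\preceq\Omega\nabla^2W$. Define
$$\bar F_\omega=\chi F_\omega+4\Omega W,\qquad\bar A=\chi A+E_{F_0}+2\Omega\nabla^2W .$$
Almost everywhere,
$$\chi A+\Omega\nabla^2W\preceq\bar A\preceq\chi A+3\Omega\nabla^2W,$$
$$\chi\nabla^2F_\omega+3\Omega\nabla^2W\preceq\nabla^2\bar F_\omega\preceq\chi\nabla^2F_\omega+5\Omega\nabla^2W .$$
With Lemma 5, this gives
$$\tau I\preceq\bar A\preceq\nabla^2\bar F_\omega\preceq\kappa\bar A,\qquad\kappa=Cn\Lambda,\quad\tau=\delta\beta^{K-1}.\tag{D.1}$$
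The function $\bar F_\omega$ is $L$-smooth for a polynomial $L\ge1$. If $J=n$, then $\bar A=\nabla^2(\chi F_0+2\Omega W)$.

The convex function $\bar F_\omega$ equals $F_\omega$ on the ball of radius $R$, so the two have the same minimizer. On the boundary of this ball, some stage is bad. By Lemma 6(a) and convexity, the gap of $\bar F_\omega$ is at least $\beta^{K-1}/2$ whenever $\|x\|\ge R$ or $|z_{KJ}|<1/20$.

**Mollification.** Let $\varphi$ be a smooth even probability density supported in the ball of radius $\varrho=\tau\theta/(2LR)$. Set
$$f_\omega=\bar F_\omega*\varphi,\qquad f_\omega^{[i]}=\big(\chi F_\omega^{[i]}+4\Omega W\big)*\varphi,\qquad\tilde H=\kappa\,\bar A*\varphi .$$
Convolution preserves (D.1), makes a bounded Hessian Lipschitz, and maps Hessians to Hessians. This proves (a).

Next,
$$\bar F_\omega\le f_\omega\le\bar F_\omega+\tfrac12L\varrho^2\le\bar F_\omega+\tfrac14\beta^{K-1}.$$
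The gradients of the two functions differ by at most $L\varrho$, so their minimizers differ by at most $L\varrho/\tau$. The inner product in Lemma 6(b) therefore grows by at most $20L\varrho/\tau+L\varrho R\le1$. This proves (b).

Finally, $\varrho<\theta/2$, and $\chi$ vanishes outside the ball of radius $3R$. So (c) follows from Lemma 6(c). ∎

### D.2 Proof of Theorems 2 and 3

**Parameters.** For small absolute constants $c_1,c_2>0$, take
$$n=\left\lfloor\frac{c_1}{\rho\log(1/\rho)}\right\rfloor,\qquad K=\left\lfloor\log_{1000}\frac1\epsilon\right\rfloor-1,\qquad m=\lfloor d^{c_2}\rfloor .$$
Take $J=n^2$ for Theorem 2 and $J=n$ for Theorem 3.

Since $\Lambda\le C\log n$, we have $\kappa\le1/\rho$, so every $f_\omega$ is admissible. The hypothesis on $d$ ensures that $KJ\le m$. The dimension required in Section 4.2 is then at most $m^C\le d$. Moreover, $\beta^{K-1}\ge10^6\epsilon$. This gives $L/\tau\le d^C/\epsilon$ and $\beta^{K-1}/4>\epsilon\Delta$.

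Let $\ell$ be the least integer with $m^\ell\ge4bM(KJ)^2$. Since $b\le d^p$, we have $\ell\le Cp$. Consider an algorithm that uses
$$T=\lfloor KJ/\ell\rfloor-1$$
iterations, and regard its output as one more query, made in iteration $T+1$. Draw $\omega$ uniformly, independently of the algorithm's random seed.

**An auxiliary run.** Answer the queries of iteration $t$ using $f_\omega^{[t\ell]}$, extending the algorithm arbitrarily to any answers it does not expect. In this run, the queries of iteration $t$ depend only on the seed and the first $(t-1)\ell$ letters of $\omega$. Condition on these.

Fix a query $x$ of iteration $t$ with $\|x\|\le4R$, and an index $i\ge t\ell$. The node $u_i$ is uniform on a set of at least $m^\ell$ nodes. By Lemma 4,
$$\mathbb P\big(|x_{u_i}|\ge\theta/2\big)\le M/m^\ell .$$
There are at most $b(KJ)^2$ pairs consisting of a query and an index. With probability at least $3/4$, therefore, every query of every iteration $t\le T+1$ satisfies
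$$\|x\|>4R\qquad\text{or}\qquad|z_i|<\theta/2\ \text{ for all }i\ge t\ell .$$

**The true run.** On this event, Lemma 7(c) shows that $f_\omega^{[t\ell]}$ equals $f_\omega$ near every query of iteration $t$. In particular, all their derivatives agree there. By induction on $t$, the true run coincides with the auxiliary run.

Since $(T+1)\ell\le KJ$, the output has $\|x\|>4R$ or $|z_{KJ}|<\theta/2$. By Lemma 7(b), it is not $\epsilon$-accurate.

When $\rho$ and $\epsilon$ are small in terms of $p$, we have $T\ge KJ/(2\ell)$. Substituting $J=n^2$ and $J=n$ gives the two stated bounds. ∎
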